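\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prob}[theo]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\title{The exact cost of counting distinct words without hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how accurately the number $\theta$ of distinct words in a sequence can be estimated in one pass. Chassaing and Gerin obtained the variance bound $\theta^2/M$ for estimators computed from one particular sample of $M$ hashed values. We prove two results about all the algorithms that do not hash.

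First, let an algorithm store $M$ words and test them for equality, with any sampling rule, any bias and unlimited auxiliary memory. In the worst case, its error is asymptotically at least as large in distribution as $\theta|Z|/\sqrt M$, where $Z$ is standard Gaussian. Knuth's version of the algorithm of Chakraborty, Vinodchandran and Meel attains this bound on sequences of length $e^{o(M)}$. It is therefore minimax, constant included.

Second, every algorithm whose output, for fixed random bits, is unchanged by renaming the words can be put in this form. Over a large alphabet of $a$ words, the memory that such algorithms need for relative error $\eps\to0$ and confidence $1-\delta$ is $(1+o(1))(z_\delta/\eps)^2\log_2a$ bits, where $\bbP(|Z|>z_\delta)=\delta$, uniformly in $\delta\le1/2$.
\end{abstract}

\section{Introduction}

A sequence $\y=(y_1,y_2,\dots)$ of at most $n$ words is read once, from left to right. The words belong to an alphabet $\mathcal C$ of size $a$, and we assume throughout that $a>2n$. When the sequence ends, a randomized algorithm returns an estimate $\hat\theta$ of the number $\theta$ of distinct words in $\y$.

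\begin{prob}\label{Prob}
For a given memory, what is the smallest error that an algorithm can guarantee on every sequence, leading constant included? Which algorithm achieves it?
\end{prob}

We solve Problem \ref{Prob} for the algorithms that use no hash function. In what follows $Z$ is a standard Gaussian variable, $G(x)=\bbP(|Z|>x)$, and $z_\delta$ is defined by $G(z_\delta)=\delta$. An algorithm \emph{$(\eps,\delta)$-approximates} $\theta$ if $\bbP(|\hat\theta-\theta|>\eps\theta)\le\delta$ on every sequence of length at most $n$.

\subsection{Counting with hashing}

Orders of magnitude are well understood. The lower bounds of Indyk and Woodruff \cite{IW} and of Jayram and Woodruff \cite{JW} apply to every algorithm, and they are matched up to constant factors in \cite{KNW,Bl}.

Chassaing and Gerin \cite{CG} proposed to look for the constant with the tools of estimation theory. They considered Giroire's algorithm \textsc{MinCount} \cite{Gi}, which retains $M$ order statistics of the hashed values. From the Cram\'er--Rao inequality and the Lehmann--Scheff\'e theorem, they found that the best unbiased function of this sample has variance close to $\theta^2/M$. In the simplest case it is $(k-1)/X_{(k)}$, where $X_{(k)}$ is the $k$-th smallest hashed value.

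Their theorem compares estimators once the sample has been fixed, and it does not extend to all algorithms with hashing: Cohen \cite{Co} and Ting \cite{Ti} halve the variance with one additional counter. Sharp constants in bits have since been found for \emph{linearizable} sketches \cite{PW,PWY,JWY}. All the sketches covered by these sharp results ignore repeated words, so that the law of their state depends on $\theta$ alone.

\subsection{Counting without hashing}

A second family of algorithms samples the occurrences of the words with fresh random bits. It comes from the estimation of unions of sets \cite{MVC,Na}, and its best known member is due to Chakraborty, Vinodchandran and Meel \cite{CVM}. We give two definitions of this family, one through the permitted operations and one through invariance.

\begin{defi}\label{Def:cells}
An \emph{algorithm with $M$ cells} has $M$ cells, each of which is empty or holds a word, and a notebook of unlimited size. On reading $y_t$, it is told which cells hold $y_t$. It may then empty some cells, and copy $y_t$ into a cell. Its decisions and its output are arbitrary functions of its random bits and of the answers received so far.
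\end{defi}

\begin{defi}\label{Def:sym}
A one-pass algorithm uses \emph{$B$ bits} if, for each value of its random bits and at each time, it has at most $2^B$ states. The random bits and the time can be consulted for free. The algorithm is \emph{symmetric} if, for each value of its random bits, it has the same output on $\y$ and on $\pi\y=(\pi(y_1),\pi(y_2),\dots)$, for every $\y$ and every permutation $\pi$ of $\mathcal C$.
\end{defi}

Definition \ref{Def:sym} puts no restriction on the data structure. Algorithms based on an ideal hash function do not satisfy it, since they are symmetric only in law.

The algorithm of \cite{CVM} $(\eps,\delta)$-approximates $\theta$ with $\lceil12\eps^{-2}\log_2(8n/\delta)\rceil$ cells; see \cite{Ka} for another analysis and a variant. Knuth \cite{Kn} gave it the following form, and proved that the result is unbiased.

\medskip
\noindent{\bf Algorithm.}\\
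{\ttfamily
Set $p=1$ and Buffer $=\emptyset$.\\
For each word $y_t$\\
\hspace*{8mm}Delete $y_t$ from Buffer if it is there.\\
\hspace*{8mm}Draw a label $U_t$, uniform on $[0,1]$.\\
\hspace*{8mm}If $U_t<p$, put $y_t$ in Buffer with label $U_t$.\\
\hspace*{8mm}If Buffer has $M+1$ words, set $p$ to the largest label in Buffer,\\
\hspace*{16mm}and delete the words whose label is at least $p$.\\
Return $\hat\xi=|\mbox{Buffer}|/p$.}
\medskip

This needs $M$ cells, because the deletion can be decided before $y_t$ is copied. In the \emph{rounded} version, useful for counting bits, each new value of $p$ is rounded down to a power of $q=1-1/M$ before the deletion. On a long sequence without repetitions, the unrounded algorithm returns $M/U_{(M+1)}$, which is the estimator of \cite{CG} for $k=M+1$.

One might expect to do better. An algorithm can learn how the words recur, favour the recent ones, correct its estimate by the number of occurrences, or accept a bias. Our main result, Theorem \ref{Th:main}, shows that none of this helps in the worst case.

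\begin{center}
\begin{minipage}{125mm}\it
Let $M\to\infty$, with $\ln n\ll M\ll n$. Among all algorithms with $M$ cells, the best possible error is distributed as $\theta|Z|/\sqrt M$, and $\hat\xi$ achieves it.
\end{minipage}
\end{center}

In particular the minimax quadratic error is asymptotic to $\theta^2/M$, and $(\eps,\delta)$-approximation takes $(1+o(1))(z_\delta/\eps)^2$ cells. Theorem \ref{Th:bits} gives the corresponding exact number of bits for symmetric algorithms. The lower bounds are the main contribution: to our knowledge, no sharp constant was known in either model. Algorithms that hash, or that use an order on the words, are outside the scope of these results.

\begin{rem}
The constant cannot come from a one-way game between two players, as in \cite{IW}. The first player could send the number $\theta_1$ of her distinct words, with a uniform sample of $M$ of them. The second would then estimate the overlap with variance at most $\theta_1^2/(4M)$. Our sequences consist of many blocks, arranged according to the way the algorithm shares its cells among them.
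\end{rem}

\noindent{\bf Structure of the paper.} Section \ref{Sec:ideal} replaces the sequence by an ideal model, in which the algorithm observes binomial samples whose sizes it chooses adaptively. We bound its error in this model, show how to defeat any choice of the sizes, and transfer the result to actual sequences. Section \ref{Sec:opt} proves that $\hat\xi$ is optimal, first in cells and then in bits.

\section{The best estimation in the ideal model}\label{Sec:ideal}

In this section we fix $\eta\in(0,1/100]$ and an algorithm with $M$ cells. Set
\[
J=\lceil\eta^{-2}\rceil,\qquad R_0=\lceil\exp(2^{J+1}/\eta)\rceil,\qquad \rho=\frac{\eta}{5R_0},
\]
and choose $\tau>0$ such that $\bbP(|\tau Z|\le\rho)^{R_0}\ge e^{-\eta}$. An integer $\nu$ gives the approximate number of distinct words. We assume that $M$ and $\nu/M$ exceed suitable constants that depend only on $\eta$.

\subsection{The ideal model}

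The positions of the sequence are divided into consecutive blocks $0,1,\dots,R$. Block $0$ consists of distinct words. Block $r$ repeats about half of the words whose latest occurrence lies in some earlier block $b_r$, and a few new words bring it to a prescribed length. Thus a smaller number of repetitions means a larger $\theta$, and the lengths of the blocks do not reveal it.

Formally, a \emph{plan} is a sequence $(b_1,\dots,b_R)$ with $0\le b_r<r$. It defines \emph{weights} as follows. Block $0$ starts with weight $1$. At step $r$, block $b_r$ gives half of its current weight to the new block $r$. Let $v_b$ be the initial weight of block $b$, let $j_b$ be the number of times it is halved, and let $w_b=2^{-j_b}v_b$ be its final weight. The weights sum to $1$ after each step, and none is smaller than $2^{-R}$.

The plan is \emph{admissible} if $1\le R\le R_0$ and $j_b\le J$ for all $b$. Block $b$ has length
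\[
\ell_b=\lceil\nu v_be^{3\rho b}\rceil .
\]
For an admissible plan, $\sum_bv_b\le2^J$. Hence the total length is at most $2^{J+1}\nu$. Also $\ell_b\ge2^{-R_0}\nu\ge M$.

The unknown parameter is $u=(u_1,\dots,u_R)$. Its coordinates are independent centred Gaussian variables with variance $\tau^2$, and we put $s_r=e^{u_r}/(1+e^{u_r})$. Given $u$, toss an independent coin for each step $r$ and each position of block $b_r$, showing heads with probability $1-s_r$. A position is \emph{recalled at step $r$} if $r$ is the first step at which its coin shows heads.

In the \emph{ideal run} of the algorithm, a cell holds a position, which stands for the latest occurrence of the stored word. No match is reported during block $0$. At the start of block $r\ge1$, let $K_r$ be the number of distinct positions of block $b_r$ held in the cells, and let $A_r$ be the number of these that are recalled at step $r$. These $A_r$ positions are sent into block $r$ by a uniform random injection. When position $t$ of the block is read, the answer is the list of cells holding the position sent to $t$, if there is one, and from then on those cells hold $t$. A cell into which the current word is copied also holds $t$.

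The \emph{transcript} $\mathcal T$ consists of the random bits of the algorithm and of these injections, with their domains. It determines all the answers, the numbers $K_r$ and $A_r$, and the output $\hat\theta$. A position held at the start of block $r$ has not been recalled earlier, and its coin for step $r$ has not yet been used. So the likelihood of $\mathcal T$ is
\begin{equation}\label{Eq:lik}
\prod_{r=1}^R s_r^{K_r-A_r}(1-s_r)^{A_r},
\end{equation}
up to a factor that does not depend on $u$.

The quantity to be estimated is the expected number of positions that are never recalled,
\[
\psi(u)=\sum_{b=0}^R\ell_b\prod_{r:\,b_r=b}s_r .
\]
Let $Q_1=[-\rho,\rho]^R$ and $Q_2=[-2\rho,2\rho]^R$, so that $\bbP(u\in Q_1)\ge e^{-\eta}$. On $Q_2$, both $s_r$ and $1-s_r$ lie between $e^{-2\rho}/2$ and $e^{2\rho}/2$. Since $ds_r/du_r=s_r(1-s_r)$, we have
\begin{equation}\label{Eq:psi}
\psi(u)\le e^{2\eta}\nu,\qquad \frac{\partial\psi}{\partial u_r}(u)\ge\frac{e^{-\eta}\,\nu\,w_{b_r}}2\qquad(u\in Q_2).
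\end{equation}

We write $\bbP_{\rm id}$ and $\bbE_{\rm id}$ for probability and expectation in the ideal run, with $u$ random. The next statement is proved in Section \ref{Sec:proof}.

\begin{prop}\label{Prop:transfer}
There is $c=c(\eta)>0$ with the following property. For every admissible plan, there is a random sequence of length at most $2^{J+1}\nu$, independent of the random bits of the algorithm, on which, for all $\eps\in(0,1]$,
\[
\bbP\big(|\hat\theta-\theta|>\eps\theta\big)\ \ge\ \bbP_{\rm id}\big(u\in Q_2,\ |\hat\theta-\psi(u)|>(1+5\eta)\eps\nu\big)-(R_0+2)e^{-c\eps^2\nu}.
\]
\end{prop}

\subsection{A Cram\'er--Rao inequality for tails}

We use a prior to dispense with unbiasedness, as in the van Trees inequality \cite{GL} and the local asymptotic minimax theorem \cite{Ha}. Since we want all confidence levels at once, we compare the posterior law directly with a Gaussian law. Recall that on $[0,\infty)$ the function $G$ is decreasing, convex and log-concave, with $G(0)=1$. In particular
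\begin{equation}\label{Eq:G}
G(\lambda x)\le G(x)^\lambda\quad(\lambda\ge1),\qquad G(\lambda x)\ge G(x)^\lambda\quad(0<\lambda\le1).
\end{equation}

\begin{prop}\label{Prop:line}
Let $f$ be a positive $C^2$ function on $\bbR$ with $(\ln f)''\ge-1/V$, where $V>0$. For all $t_0\in\bbR$ and $h>0$,
\[
\int_{h<|t-t_0|\le h/\eta}f(t)\,dt\ \ge\ (1-\eta)\,G\big(h/\sqrt V\big)\int_{|t-t_0|\le h/\eta}f(t)\,dt .
\]
\end{prop}

\begin{proof}
The function $g(t)=f(t_0+t)e^{t^2/(2V)}$ is log-convex, hence convex. So $g(t)+g(-t)$ is nondecreasing for $t\ge0$, and the ratio of the two integrals is at least its value for constant $g$. With $x=h/\sqrt V$ and $\beta=G(x)^{1/\eta}$, that value is
\[
\frac{G(x)-G(x/\eta)}{1-G(x/\eta)}\ \ge\ \frac{G(x)-\beta}{1-\beta}\ =\ G(x)\,\frac{1-\beta^{1-\eta}}{1-\beta}\ \ge\ (1-\eta)G(x).
\]
We used \eqref{Eq:G}, and then $\beta^{1-\eta}\le(1-\eta)\beta+\eta$.
\end{proof}

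For a vector $k$ with positive coordinates, set
\[
V(k)=\sum_{r=1}^R\frac{w_{b_r}^2}{k_r}.
\]
This is essentially the Cram\'er--Rao bound for $\psi/\nu$ when $k_r$ coins are observed at step $r$.

\begin{prop}\label{Prop:CR}
Take an admissible plan, and numbers $\bar k_r\ge e^{\eta}(\bbE_{\rm id}[K_r]+4\tau^{-2})$. For $0<\Delta\le\eta\rho2^{-R_0-3}$,
\[
\bbP_{\rm id}\big(u\in Q_2,\ |\hat\theta-\psi(u)|>\Delta\nu\big)\ \ge\ (1-2\eta)\,G\Big(e^\eta\Delta\big/\sqrt{V(\bar k)}\Big).
\]
\end{prop}

\begin{proof}
Condition on $\mathcal T$, which fixes $\hat\theta$ and the numbers $k_r=K_r+4\tau^{-2}$. Write
\[
V=V(k),\qquad h=e^\eta\Delta,\qquad S=\{u\in Q_2:|\hat\theta-\psi(u)|\le\Delta\nu\},\qquad F=Q_2\setminus S .
\]
We claim that
\begin{equation}\label{Eq:post}
\bbP_{\rm id}(u\in F\mid\mathcal T)\ \ge\ (1-\eta)\,G\big(h/\sqrt V\big)\,\bbP_{\rm id}(u\in Q_1\mid\mathcal T).
\end{equation}

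By \eqref{Eq:lik}, the logarithm of the posterior density has a diagonal Hessian, with entries $-K_rs_r(1-s_r)-\tau^{-2}\ge-k_r/4$. Consider the direction $d$ given by $d_r=2w_{b_r}/(k_rV)$. It satisfies
\[
\sum_r\frac{d_rw_{b_r}}2=1,\qquad\sum_r\frac{d_r^2k_r}4=\frac1V,\qquad0<d_r\le2^{R+1},
\]
the last bound being a consequence of the first identity. Let $L=\{u^0+td:t\in\bbR\}$ be any line in this direction, and let $f(t)$ be the posterior density along $L$. Then $(\ln f)''\ge-1/V$. By Fubini's theorem, it is enough to prove
\begin{equation}\label{Eq:onL}
\int_{F\cap L}f\ \ge\ (1-\eta)\,G\big(h/\sqrt V\big)\int_{Q_1\cap L}f .
\end{equation}

This is clear if $S\cap L$ does not meet $Q_1$, so suppose that it does. By \eqref{Eq:psi}, $\psi$ increases with slope at least $e^{-\eta}\nu$ on the interval $Q_2\cap L$. Hence $S\cap L$ is an interval of length at most $2h$ in the variable $t$. Let $t_0$ be its midpoint, and let $I=\{|t-t_0|\le h/\eta\}$. In the supremum norm, every point of $I$ is within $(2h/\eta)2^{R+1}\le\rho$ of $Q_1$, so $I\subset Q_2$. Therefore $F\cap L$ contains the two disjoint sets
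\[
\{h<|t-t_0|\le h/\eta\}\qquad\text{and}\qquad(Q_1\cap L)\setminus I .
\]
Applying Proposition \ref{Prop:line} to the first one gives \eqref{Eq:onL}, and hence \eqref{Eq:post}.

It remains to average over the random vector $k$. By the Cauchy--Schwarz inequality,
\[
\frac1{V(k)}=\min\Big\{\sum_rk_rx_r^2\ :\ \sum_rw_{b_r}x_r=1\Big\},
\]
so $1/V$ is concave and nondecreasing in $k$. It follows that $\Gamma(k)=G(h/\sqrt{V(k)})$ is convex and nonincreasing. Moreover $\bbE_{\rm id}[k_r\mid u\in Q_1]\le\bar k_r$. By \eqref{Eq:post} and Jensen's inequality,
\[
\bbP_{\rm id}(u\in F)\ \ge\ (1-\eta)\,\bbE_{\rm id}\big[\Gamma(k)\mathbf 1_{u\in Q_1}\big]\ \ge\ (1-\eta)e^{-\eta}\,\Gamma(\bar k).\qedhere
\]
\end{proof}

\subsection{The choice of the plan}

We now make $V$ almost as large as $1/M$. The idea is to halve a block to which the algorithm devotes few cells. Each halving has a price: it moves weight to a new block, whose size is known exactly. We therefore require a block to be more severely neglected each time we return to it.

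\begin{prop}\label{Prop:plan}
There are an admissible plan and numbers $\mu_r\ge2^{-R_0}/(J+1)$ such that
\[
\bbE_{\rm id}[K_r]\le M\mu_r\quad(1\le r\le R),\qquad V(\mu)\ge1-6\eta .
\]
\end{prop}

\begin{proof}
Suppose that $b_1,\dots,b_{r-1}$ have been chosen. They determine the law of the ideal run up to the end of block $r-1$. For $b<r$, let $Mm_b$ be the expected number of distinct positions of block $b$ held at that time. Then $\sum_bm_b\le1$.

Consider a block $b$ with current weight $w$ that has been halved $j$ times so far. Call it \emph{neglected} if
\begin{equation}\label{Eq:negl}
j<J\qquad\text{and}\qquad m_b\le\frac{w}{(j+2)\eta}.
\end{equation}
If the neglected blocks have total weight less than $\eta$, stop. Otherwise let $b_r$ be a neglected block of largest weight, and let $\mu_r$ be the fraction in \eqref{Eq:negl} for this block. Then $\bbE_{\rm id}[K_r]\le M\mu_r$. The rule involves only expectations, so the plan is deterministic.

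\emph{The plan is admissible.} Block $0$ is neglected at the start, so $R\ge1$. No block is halved more than $J$ times, so $\sum_bv_b\le2^J$ at every stage. There are $r$ blocks before step $r$, so $v_r\ge\eta/(2r)$. If step $r$ is taken, we thus have $\frac\eta2\ln r\le2^J$, and $r\le R_0$. The lower bound on $\mu_r$ follows as well.

\emph{The value of $V(\mu)$.} Consider the step at which block $b$ is halved for the $(i+1)$-th time, where $0\le i<j_b$. Its weight before this step is $2^{j_b-i}w_b$, so $\mu_r=2^{j_b-i}w_b/((i+2)\eta)$. Since $\sum_{i<j}(i+2)2^i=j2^j$,
\[
V(\mu)=\sum_b\eta\,w_b\,2^{-j_b}\sum_{i<j_b}(i+2)2^i=\eta\sum_bw_bj_b .
\]

If the blocks with $j_b=J$ have total weight at least $\eta$, this gives $V(\mu)\ge\eta^2J\ge1$. Otherwise, let $\mathcal B$ be the set of blocks with $j_b<J$ that are not neglected when we stop. Its total weight is at least $1-2\eta$. By the Cauchy--Schwarz inequality,
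\[
(1-2\eta)^2\le\sum_{b\in\mathcal B}\frac{w_b}{(j_b+2)\eta}\ \sum_{b\in\mathcal B}w_b(j_b+2)\eta\le\Big(\sum_bm_b\Big)\big(V(\mu)+2\eta\big)\le V(\mu)+2\eta .\qedhere
\]
\end{proof}

\begin{coro}\label{Cor:ideal}
For this plan and $0<\Delta\le\eta\rho2^{-R_0-3}$,
\[
\bbP_{\rm id}\big(u\in Q_2,\ |\hat\theta-\psi(u)|>\Delta\nu\big)\ge(1-2\eta)\,G\big((1+6\eta)\Delta\sqrt M\big).
\]
\end{coro}

\begin{proof}
As $M$ is large and the $\mu_r$ are bounded below, we may take $\bar k_r=e^{2\eta}M\mu_r$ in Proposition \ref{Prop:CR}. Then $V(\bar k)\ge e^{-2\eta}(1-6\eta)/M$. Finally $e^{2\eta}(1-6\eta)^{-1/2}\le1+6\eta$ for $\eta\le1/100$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:transfer}}\label{Sec:proof}

Say that there is an \emph{overflow} if, for some $r$, more than $\ell_r$ positions are recalled at step $r$. This event depends only on the coins. When it occurs, we take for $\y$ a constant sequence.

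Otherwise, for each $r$, extend the injection of the ideal run uniformly at random to an injection of \emph{all} the positions recalled at step $r$ into block $r$. A position of $\y$ carries the word of the position sent to it, if there is one. If there is none, it carries the first word of $\mathcal C$ not yet used.

Condition on the random bits of the algorithm, on $u$, on the coins, and on the extended injections before step $r$. The set of held positions is then fixed, and a uniform extension of a uniform injection is uniform. Hence the joint law of $u$, the coins and the extended injections does not depend on the random bits of the algorithm. In other words, $\y$ is independent of these bits.

Assume that there is no overflow. The occurrences of a word form a chain of positions, each one sent to the next. By induction on time, the algorithm receives on $\y$ exactly the answers of the ideal run, so it returns the same $\hat\theta$. Each chain ends at a position that is never recalled. Thus $\theta$ equals the number $\Theta$ of such positions.

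Now fix $u\in Q_2$. Suppose that step $r$ is the $i$-th halving of block $b$, so that $v_r=2^{-i}v_b$ and $1\le i\le r-b$. The number of positions recalled at step $r$ is a sum of $\ell_b\le2\nu$ independent indicators. Its mean is at most
\[
\ell_b\,(e^{2\rho}/2)^i\ \le\ \nu v_re^{3\rho b+2\rho(r-b)}+1\ \le\ e^{-\rho}\ell_r+1 .
\]
Since $\ell_r\ge2^{-R_0}\nu$, Hoeffding's inequality bounds the probability of an overflow by $R_0e^{-c\nu}$, for some $c=c(\eta)>0$. Likewise, $\Theta$ is a sum of at most $2^{J+1}\nu$ independent indicators, with mean $\psi(u)$. So
\[
\bbP\big(|\Theta-\psi(u)|>\eta\eps\nu\ \big|\ u\big)\le2\exp(-2^{-J}\eta^2\eps^2\nu).
\]
Outside these two events, \eqref{Eq:psi} gives $\theta\le(1+4\eta)\nu$. The inequality $|\hat\theta-\psi(u)|>(1+5\eta)\eps\nu$ then implies $|\hat\theta-\theta|>(1+4\eta)\eps\nu\ge\eps\theta$. Decreasing $c$ if necessary completes the proof.\qed

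\section{Optimality of $\hat\xi$}\label{Sec:opt}

We can now state the main result. Its second part holds for both versions of $\hat\xi$, rounded or not.

\begin{theo}[Optimality of $\hat\xi$]\label{Th:main}
For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for all $M\ge C$.
\begin{enumerate}
\item[(i)] Let $n\ge CM$. For every algorithm with $M$ cells, there is a random sequence of length at most $n$, independent of the random bits of the algorithm, such that for all $\eps\in(0,1/C]$,
\[
\bbP\big(|\hat\theta-\theta|>\eps\theta\big)\ \ge\ (1-\eta)\,G\big((1+\eta)\eps\sqrt M\big).
\]
\item[(ii)] Let $\ln n\le M/C$. On every sequence of length at most $n$, we have $\bbE[\hat\xi]=\theta$ and $\mathrm{Var}(\hat\xi)\le(1+\eta)\theta^2/M$, and for all $\eps\in(0,1/C]$,
\[
\bbP\big(|\hat\xi-\theta|>\eps\theta\big)\ \le\ (1+\eta)\,G\big((1-\eta)\eps\sqrt M\big).
\]
\end{enumerate}
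\end{theo}

\begin{proof}[Proof of (i)]
It is enough to prove the statement for $\eta\le1/100$, with $12\eta$ in place of $\eta$. Take $\nu=\lfloor2^{-J-1}n\rfloor$, the plan of Proposition \ref{Prop:plan}, and the sequence of Proposition \ref{Prop:transfer}. Write $z=\eps\sqrt M$. Corollary \ref{Cor:ideal}, with $\Delta=(1+5\eta)\eps$, gives
\[
\bbP\big(|\hat\theta-\theta|>\eps\theta\big)\ge(1-2\eta)\,G\big((1+12\eta)z\big)-(R_0+2)e^{-cz^2\nu/M}.
\]
There is $c'=c'(\eta)$ such that $G(2z)\ge e^{-c'z^2}$ for all $z\ge\eta$. So, when $C$ is large, the subtracted term is at most $\eta G(2z)$ for all $z\ge\eta$, and the probability is at least $(1-3\eta)G((1+12\eta)z)$. For $z<\eta$, by monotonicity in $\eps$, it is at least $(1-3\eta)G(2\eta)\ge1-5\eta$.
\end{proof}

\begin{proof}[Proof of (ii)]
If $\theta\le M$ the output is exact, so let $\theta>M$. At any time, give each word already seen the label of its latest occurrence. At a fixed time these labels are independent and uniform. Let $X_t$ be the $(M+1)$-th smallest label at time $t$, or $1$ if there are at most $M$ labels. By induction, at time $t$ the variable $p$ equals $\min_{s\le t}X_s$, rounded down in the rounded version, and the buffer holds exactly the words with label less than $p$. From now on $p$ denotes the final value.

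\emph{Mean and variance.} We use the conditioning argument of priority sampling \cite{DLT}. We have $\hat\xi=\sum_t\xi_t$, where $t$ runs over the $\theta$ last occurrences and $\xi_t=\mathbf 1_{U_t<p}/p$. For a set $T$ of one or two last occurrences, let $p_T$ be the value of $p$ obtained when the $U_t$, $t\in T$, are replaced by $0$. Then $0<p_T\le p$ almost surely, and $p_T$ is independent of these $U_t$.

If these $U_t$ are all less than $p$, the replacement changes no $X_s$. So the events $\{\max_TU_t<p\}$ and $\{\max_TU_t<p_T\}$ coincide, and $p=p_T$ on them. It follows that
\[
\bbE[\xi_t]=1,\qquad\bbE[\xi_t\xi_{t'}]=1\quad(t\ne t'),\qquad\bbE[\xi_t^2]=\bbE[1/p_{\{t\}}].
\]
Replacing one label by $0$ lowers the $(M+1)$-th smallest label at most to the $M$-th smallest. For an integer $1\le r<M$, the $M$-th smallest of $\theta'$ uniform variables, where $M<\theta'\le\theta$, has moment of order $-r$ equal to
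\[
\prod_{i=0}^{r-1}\frac{\theta'-i}{M-1-i}\le\Big(\frac\theta{M-r}\Big)^r.
\]
Bounding a maximum over time by a sum of $r$-th powers, we get
\[
\mathrm{Var}(\hat\xi)\le\sum_t\bbE[1/p_{\{t\}}]\le\frac{n^{1/r}\,\theta^2}{q\,(M-r)}.
\]
The choice $r=\lceil M/\sqrt C\rceil$ gives the bound on the variance.

\emph{Location of $p$.} Let $N(x)$ be the number of final labels less than $x$, and let $W(x)=N(x)/(x\theta)-1$. Then $\hat\xi/\theta-1=W(p)$. As $x$ decreases from $1$, $W(x)$ is a centred martingale with variance $(1/x-1)/\theta$. For some $\gamma\le\eta/8$, chosen below, set
\[
x_0=(1-2\gamma)M/\theta,\qquad x_1=\min\big(1,(1+\gamma)M/\theta\big).
\]
Take $C\ge2/\gamma$. If $p<x_0$, then $X_t<x_0/q\le(1-\gamma)M/\theta$ for some $t$. If $p>x_1$, then $x_1<1$ and $N(x_1)\le M$. For large $C$, Chernoff's bounds give
\begin{equation}\label{Eq:p}
\bbP\big(p\notin[x_0,x_1]\big)\le(n+1)e^{-\gamma^2M/3}\le e^{-\gamma^2M/4}.
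\end{equation}

\emph{Tails.} Write $z=\eps\sqrt M$. The right side of \eqref{Eq:p} is at most $e^{-z^2}$. Chernoff's bound, combined with Doob's inequality, gives
\[
\bbP\Big(\sup_{x\ge x_0}|W(x)|>\eps\Big)\le2\exp\Big(-\frac{(1-2\gamma)z^2}{2+\eps}\Big).
\]
Hence $\bbP(|W(p)|>\eps)\le3\exp(-(1-\eta/2)z^2/2)$. This is at most $G((1-\eta)z)$ for $z\ge z_0$, where $z_0$ depends only on $\eta$.

Let now $z\le z_0$. The variance of $W(x_0)-W(x_1)$ is at most $6\gamma/M$. By Doob's inequality, outside an event of probability $6\gamma^{1/3}$, the oscillation of $\sqrt M\,W$ on $[x_0,x_1]$ is at most $2\gamma^{1/3}$. The binomial variable $N(x_0)$ has variance at least $\gamma M$, and $\sqrt M\,W(x_0)$ has variance at most $1/(1-2\gamma)$. Since $G$ is $1$-Lipschitz, the Berry--Esseen theorem yields
\[
\bbP\big(|W(p)|>\eps\big)\le G\big((1-\eta)z\big)+8\gamma^{1/3}+\frac2{\sqrt{\gamma M}}+e^{-\gamma^2M/4}.
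\]
Choose first $\gamma$, and then $C$, so that the last three terms sum to at most $\eta G(z_0)$.
\end{proof}

\begin{coro}\label{Cor:cells}
\begin{enumerate}
\item[(a)] If $M\to\infty$, $n/M\to\infty$ and $\ln n=o(M)$, then
\[
\inf\ \max_{\y}\ \frac{\bbE[(\hat\theta-\theta)^2]}{\theta^2}\ \sim\ \frac1M ,
\]
where the infimum is over all algorithms with $M$ cells, and the maximum over nonempty sequences of length at most $n$.
\item[(b)] Let $\eps\to0$, let $\delta\in(0,1/2]$ vary arbitrarily, and put $M^*=(z_\delta/\eps)^2$. If $n/M^*\to\infty$ and $\ln n=o(M^*)$, then the least number of cells with which $\theta$ can be $(\eps,\delta)$-approximated is $(1+o(1))M^*$.
\end{enumerate}
In both cases $\hat\xi$ is asymptotically optimal.
\end{coro}

\begin{proof}
The upper bound in (a) is part of Theorem \ref{Th:main}(ii). On the random sequence of part (i), integration in $\eps$ gives
\[
M\,\bbE\big[(\hat\theta/\theta-1)^2\big]\ge\frac{1-\eta}{(1+\eta)^2}\int_0^{\sqrt M/C}2x\,G(x)\,dx ,
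\]
and the integral tends to $\bbE[Z^2]=1$. Some fixed sequence is at least as bad as the average, and $\eta$ is arbitrary.

For (b), fix $\lambda>0$. Suppose that $\lambda<1$ and $M=\lfloor\lambda^2M^*\rfloor$. By part (i) and \eqref{Eq:G}, every algorithm fails on some sequence with probability at least
\[
(1-\eta)\,\delta^{(1+\eta)\lambda}\ge(1-\eta)\,2^{1-(1+\eta)\lambda}\,\delta>\delta,
\]
provided that $\eta$ is small in terms of $\lambda$. Suppose that $\lambda>1$ and $M=\lceil\lambda^2M^*\rceil$. In the same way, part (ii) bounds the failure probability of $\hat\xi$ by $(1+\eta)2^{1-(1-\eta)\lambda}\delta<\delta$.
\end{proof}

\subsection{The case of memory counted in bits}

Definition \ref{Def:cells} requires the words to be stored as they are. We show that symmetry forces this, however the state is encoded. The argument adapts the notion of memorable values, or least supports, from the theory of register automata \cite{BLP,BKL}.

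\begin{prop}\label{Prop:sym}
Consider a symmetric algorithm that uses $B$ bits, and let $M$ be the largest integer in $[0,n]$ with $\binom aM\le2^B$. There is an algorithm with $M$ cells that has the same output, for every value of the random bits and every sequence of length at most $n$.
\end{prop}

\begin{proof}
Fix the random bits, and let $\Phi(\y)$ be the output on $\y$. Put $f_\y(\z)=\Phi(\y\z)$, for the continuations $\z$ such that $\y\z$ has length at most $n$. For sequences $\y$ of a given length there are at most $2^B$ functions $f_\y$. Symmetry gives $f_{\pi\y}=f_\y\circ\pi^{-1}$.

Call two words \emph{interchangeable} for $\y$ if $f_\y$ is invariant under their transposition. This is an equivalence relation. The words absent from $\y$ are interchangeable, so one class has more than $a/2$ elements. Let $D(\y)$ be the complement of this class. It consists of words of $\y$, and it has three properties.

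\begin{enumerate}
\item $|D(\y)|\le M$. Indeed $D(\y)$ is determined by $f_\y$, and $D(\pi\y)=\pi D(\y)$. As $\pi$ varies, every subset of $\mathcal C$ of size $|D(\y)|$ is obtained, so $\binom a{|D(\y)|}\le2^B$.
\item For given $\y$, the function $f_{\pi\y}$ depends only on the restriction of $\pi$ to $D(\y)$. Indeed a permutation that fixes $D(\y)$ pointwise is a product of transpositions of interchangeable words.
\item $D(\y\alpha)\subset D(\y)\cup\{\alpha\}$ for every word $\alpha$. Indeed the words outside $D(\y)\cup\{\alpha\}$ are interchangeable for $\y\alpha$, and they include the words absent from $\y\alpha$.
\end{enumerate}

After reading $\y$, the simulating algorithm has in its notebook a fictitious sequence $\y'$ of the same length, such that $f_\y=f_{\pi\y'}$ for some permutation $\pi$. It does not know $\pi$. Its cells hold the words $\pi(\alpha)$ for $\alpha\in D(\y')$, and it knows which cell corresponds to which $\alpha$.

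Let $\beta$ be the next word. If $\beta$ matches the cell holding $\pi(\alpha)$, the algorithm appends $\alpha$ to $\y'$. If there is no match, it appends the first word $\alpha$ absent from $\y'$; by property 2, we may then change $\pi$ outside $D(\y')$ so that $\pi(\alpha)=\beta$. In both cases $f_{\y\beta}=f_{\pi(\y'\alpha)}$. By properties 1 and 3, the cells can be updated. At the end the algorithm returns $\Phi(\y')=\Phi(\pi\y')=\Phi(\y)$.
\end{proof}

\begin{theo}\label{Th:bits}
Let $\eps\to0$, let $\delta\in(0,1/2]$ vary arbitrarily, and put $M^*=(z_\delta/\eps)^2$. Assume that $n/M^*\to\infty$, $\ln n=o(M^*)$ and $\ln M^*=o(\ln a)$. The least number of bits with which a symmetric algorithm can $(\eps,\delta)$-approximate $\theta$ is
\[
(1+o(1))\ \frac{z_\delta^2}{\eps^2}\ \log_2a .
\]
\end{theo}

\begin{proof}
By Proposition \ref{Prop:sym} and Corollary \ref{Cor:cells}, such an algorithm satisfies $2^B\ge\binom aM$ for some $M$ with $(1-o(1))M^*\le M<a/2$. The binomial coefficients increase in this range, and $\binom am\ge(a/m)^m$. Hence $B\ge(1-o(1))M^*\log_2(a/M^*)$, which is the lower bound.

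For the upper bound, use the rounded version of $\hat\xi$ with $M=(1+o(1))M^*$ cells. It is symmetric. It needs the labels only after rounding down to a power of $q$, so we store their exponents, capped at $E=\lfloor M\ln n\rfloor+1$.

The cap has no effect when $\theta\le M$. When $\theta>M$, it has no effect unless $p\le q^E<1/n\le x_0$, and this event was already counted as a failure through \eqref{Eq:p}. Since $\ln n\le M$, each exponent takes $O(\ln M)$ bits, and so does $p$. The whole state fits in $M\log_2a+O(M\ln M)$ bits.
\end{proof}

\end{document}
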